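# Sharp High-Probability Regret for Model-Free Reinforcement Learning in Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax regret of online learning in a tabular discounted Markov decision process has been known only up to logarithmic factors. We determine it up to a universal constant at high confidence, and attain it with a model-free algorithm. With $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, our algorithm has regret
$$O\Big(\sqrt{SAH^3T\log(2S/\delta)}\Big)+\widetilde O(SAH^3)$$
over $T$ steps, with probability $1-\delta$. The leading term contains no logarithm of $T$, $A$ or $H$. We prove a matching lower bound for all algorithms when $\delta\le 1/S$, and for all optimistic algorithms when $\delta\le 1/10$. Compared with Ji and Li (2023), the factor $\log^{3/2}(SAT/\delta)$ becomes $\sqrt{\log(2S/\delta)}$, and the burn-in time falls from $\widetilde O(SAH^{13})$ to $\widetilde O(SAH^3)$.

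## 1 Introduction

An online learner in a discounted Markov decision process (MDP) sees a single trajectory and is never reset. It has to explore while it is being evaluated, and in large problems it must do so without storing a transition model. This paper asks for the exact order of the regret that such a learner pays. We write $S$ and $A$ for the numbers of states and actions, $H=1/(1-\gamma)$ for the effective horizon, $T$ for the number of steps and $\delta$ for the failure probability.

### 1.1 Logarithmic Factors in Infinite-Horizon Regret

He, Zhou and Gu (2021) identified the polynomial part of the minimax regret as $\sqrt{SAH^3T}$. Their upper bound and its successors multiply this by powers of $\log(SAT/\delta)$. The ratio between the upper and lower bounds therefore grows without limit in $T$, even for a fixed problem size.

The corresponding gap has been closed for bandits (Audibert and Bubeck, 2009). It was recently closed for expected regret in episodic MDPs, by a model-based method and for sufficiently many episodes (Zamir, Boone, Zurek and Chen, 2026). We know of no such result for discounted MDPs. Here the states at which regret is measured are themselves produced by the learner, so they depend on its estimation errors.

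### 1.2 Memory and Burn-in Cost

Model-based methods store $S^2A$ numbers. We call a method model-free if it stores $\widetilde O(SA)$. The best model-free guarantee we know of is due to Ji and Li (2023): with probability $1-\delta$,
$$\mathrm{Regret}(T)\lesssim\sqrt{SAH^3T}\,\log^{3/2}\frac{SAT}{\delta}+SAH^8\log^{7/2}\frac{SAT}{\delta}.\tag{1}$$
The first term dominates only after a burn-in time of $\widetilde O(SAH^{13})$.

| Algorithm | Factor multiplying $\sqrt{SAH^3T}$ | Other terms, up to logarithms | Space |
|---|---|---|---|
| UCBVI-$\gamma$ (He, Zhou and Gu, 2021) | $\log(SAHT/\delta)$ | $S^2A^{1.5}H^{3.5}+H^2\sqrt T$ | $S^2A$ |
| FOCUS (Zamir, Zurek and Chen, 2026) | $\mathrm{polylog}(SAT/\delta)$ | $S^2AH^2$ | $S^2A$ |
| Q-SlowSwitch-Adv (Ji and Li, 2023) | $\log^{3/2}(SAT/\delta)$ | $SAH^8$ | $SA$ |
| **This work** | $\sqrt{\log(2S/\delta)}$ | $SAH^3$ | $SA\log T$ |
| **This work**, any fixed $c>0$ | $\sqrt{\log(2S/\delta)}$ | $SAH^3T^{2c}$ | $SA$ |
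| **Lower bound**, all algorithms | $\sqrt{\log(1/\delta)}$ | | |
| **Lower bound**, optimistic regret | $\sqrt{\log(S/\delta)}$ | | |

*Table 1: Guarantees that hold with probability $1-\delta$. The first two rows use related definitions of regret, and FOCUS is rescaled by $H$ (see Appendix A). Optimistic regret is defined in Section 2.3.*

### 1.3 Summary of Contributions

The question we address is the following.

> *Which logarithmic factors in the regret of discounted MDPs are necessary, and can a model-free algorithm avoid all the others?*

**Theorem (informal).** *Once $T\ge\widetilde O(SAH^3)$, a model-free algorithm has regret $O(\sqrt{SAH^3T\log(2S/\delta)})$ with probability $1-\delta$. When $\delta\le1/S$, no algorithm improves on this by more than a constant factor. For any $\delta\le1/10$, no algorithm can certify a better bound through optimistic value estimates.*

Our algorithm also has expected regret $O(\sqrt{SAH^3T\log(2S)})$ after the same burn-in. Section 4 gives the formal statements and the conditions for the lower bounds.

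### 1.4 Related work

**Removing logarithms.** Letting the confidence level depend on the sample count goes back to MOSS (Audibert and Bubeck, 2009). Zamir, Boone, Zurek and Chen (2026) let it depend on both the count and the estimated variance, and our bonus is of this kind. Bounding a failure of optimism by a total variance is the quasi-optimism argument of Lee and Oh (2025).

**Variance reduction.** Splitting the value estimate into a reference and a correction comes from Sidford et al. (2018) and, in the online setting, Zhang, Zhou and Ji (2020). Li et al. (2021) and Ji and Li (2023) settle the reference early by means of lower confidence bounds. Chen, Lu and Zhang (2026) split the correction over dyadic snapshots, assuming a generative model. We use such a splitting along a single trajectory, where visits to a state-action pair may be arbitrarily irregular. We combine it with references stored as per-state checkpoints, so that the logarithmic cost of the splitting stays out of the leading term.

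**Policy switching.** Ji and Li (2023) switch policies when a staleness counter becomes large. We switch at independent geometric times, a device used for posterior sampling by Xu, Dong and Van Roy (2022).

**Standard tools.** Our total-variance bounds are versions of those in Azar, Munos and Kappen (2013) and Zamir, Zurek and Chen (2026). The hard instances adapt those of Jaksch, Ortner and Auer (2010). The change of measure follows Lattimore and Szepesvári (2020, Chapters 15 and 17).

## 2 Problem Formulation

### 2.1 Discounted Markov Decision Process

An MDP has a transition kernel $P$, a deterministic reward $r(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We write $x=(s,a)$ for a state-action pair and $P_xV=\mathbb E_{s'\sim P(\cdot|x)}V(s')$. A stationary policy $\pi$ has value $V^\pi(s)=\mathbb E^\pi_s\sum_{i\ge0}\gamma^ir(s_i,a_i)\in[0,H]$. We fix a deterministic optimal policy $\pi^\star$, with value $V^\star$, and set $\sigma_x^2=\mathrm{Var}_{s'\sim P(\cdot|x)}(V^\star(s'))$.

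### 2.2 Online Learning

The learner starts from an arbitrary state $s_1$. At each step $t\le T$ it chooses a stationary policy $\pi_t$, plays $a_t\sim\pi_t(\cdot|s_t)$, and observes $r(x_t)$ and $s_{t+1}\sim P(\cdot|x_t)$, where $x_t=(s_t,a_t)$.

### 2.3 Problem: Regret Minimization

We use the regret of Ji and Li (2023),
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(V^\star(s_t)-V^{\pi_t}(s_t)\big).$$
If the learner also maintains value estimates $V_t$, its *optimistic regret* is
$$\overline{\mathrm{Regret}}(T)=\sum_{t=1}^T\big(V_t(s_t)-V^{\pi_t}(s_t)\big)$$
when $V_t(s_t)\ge V^\star(s_t)$ for all $t\le T$, and $+\infty$ otherwise. It is always at least $\mathrm{Regret}(T)$. Analyses based on optimism, including the proof of (1), bound this quantity.

**Notation.** Operations on vectors are entrywise, and $u_+=\max\{u,0\}$. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\log(SAHT/\delta)$.

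## 3 Algorithm

The algorithm takes $T$, $\delta$ and an integer $B\ge2$ that controls its memory. Its parameters are
$$L=\lfloor\log_BT\rfloor+1,\qquad \ell=\log\frac{16S}{\delta},\qquad \iota=\log\frac{32SAT^4}{\delta},\qquad v_0=\frac{HT}{SA},\qquad\theta=\frac1{200BH}.$$
It maintains estimates $Q_t$ and $V_t(s)=\max_aQ_t(s,a)$, which lie in $[0,H]$ and never increase. We put $V_0=V_1\equiv H$.

### 3.1 References from checkpoints

Whenever the number of visits to a state $s$ reaches one of $1,B,B^2,\dots$, say at step $t$, we store the *checkpoint* $(t,V_t(s))$. Let $F_t(s)$ be the value in the last checkpoint of $s$ made by step $t$, or $H$ if there is none. Then $F_t\ge V_t$, and $F_t$ is nonincreasing in $t$. Every past vector $F_\tau$ can be recovered from at most $L$ checkpoints per state.

For $k\ge0$, *epoch $k$* of a pair $x$ consists of its visits numbered $2^k,\dots,2^{k+1}-1$. If this epoch begins at step $\tau$, its reference is $f_{x,k}=F_\tau$. Each pair thus has its own frozen reference at the cost of one time stamp.

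### 3.2 A bonus with a scale-dependent confidence level

Let $\mu_{x,k}$ and $\widehat\sigma_{x,k}^2$ be the empirical mean and variance of $f_{x,k}(s_{t+1})$ over the $n=2^k$ visits of the epoch, both normalized by $n$. Put $h(v)=|\log(v/v_0)|$, with $h(0)=\infty$. The bonus is
$$b_{x,k}=6\,\widehat\sigma_{x,k}\sqrt{\frac{\min\{\iota,\ \ell+h(n\widehat\sigma_{x,k}^2)\}}{n}}+\frac{72H\iota}{\theta n}.$$
The total variance along the trajectory is $O(HT)$, so $v_0$ is the order of one pair's share of it. The term $h$ replaces a union bound over epochs and vanishes at that scale.

### 3.3 Multiscale correction of the reference

Suppose that step $t$ lies in epoch $k+1$ of $x=x_t$, and let $f=f_{x,k}$. The previous epoch gives an estimate of $P_xf$, and it remains to estimate $P_x(f-V_t)$. Let $[t]_j=B^j\lfloor t/B^j\rfloor$ and define
$$D_{t,j}=\min\{f,V_{[t]_{j+1}}\}-\min\{f,V_{[t]_j}\}\in[0,H]^S,\qquad0\le j<L.$$
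Since $[t]_0=t$, $[t]_L=0$ and $f\ge V_t$,
$$\sum_{j<L}D_{t,j}=f-V_t.\tag{2}$$
A *level-$j$ cell* consists of the visits to $x$ in this epoch that share a value of $[t]_j$. The vector $D_{t,j}$ is the same throughout a cell. Let $m_{t,j}$ be the number of visits $u\le t$ in the cell of $t$, and let $\widehat d_{t,j}$ be the average of $D_{t,j}(s_{u+1})$ over them. Our estimate of $P_xV_t$ is
$$y_t=\mu_{x,k}+b_{x,k}-(1-\theta)\sum_{j<L}d_{t,j},\qquad d_{t,j}=\Big(\sqrt{\widehat d_{t,j}}-\sqrt{H\iota/m_{t,j}}\Big)_+^2.\tag{3}$$
The factor $1-\theta$ leaves a small surplus, which absorbs the sampling error of $f-V^\star$.

### 3.4 Random policy switching

The policy is made greedy only at random times, on average once every $4H$ steps.

> **Algorithm 1.** Set $Q_1\equiv H$ and let $\pi_1$ be greedy for $Q_1$. For $t=1,\dots,T$:
>
> 1. Store a checkpoint for $s_t$ if one is due.
> 2. Play $a_t=\pi_t(s_t)$, observe $s_{t+1}$, and update the epoch and cell statistics of $x_t$.
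> 3. Unless this is the first visit to $x_t$, set $Q_{t+1}(x_t)=\min\{Q_t(x_t),\ r(x_t)+\gamma(y_t)_+\}$. All other entries are unchanged.
> 4. Draw an independent coin $\chi_t\sim\mathrm{Bernoulli}(1/(4H))$. If $\chi_t=1$, let $\pi_{t+1}$ be greedy for $Q_{t+1}$. Otherwise let $\pi_{t+1}=\pi_t$.

Ties are broken by a fixed rule. Appendix B gives an implementation with $O(SAL)$ space and $O(L+\log A)$ time per step.

## 4 Main Results

**Theorem 1.** *There is a universal constant $C_0$ with the following property. For every MDP, $T\ge1$, $\delta\in(0,1)$ and integer $B\ge2$, Algorithm 1 satisfies*
$$\mathrm{Regret}(T)\le\overline{\mathrm{Regret}}(T)\le C_0\Big(\sqrt{SAH^3T\log\tfrac{2S}{\delta}}+\Lambda\Big),\qquad\Lambda=SAH^3B^2L^2\iota\log(BH\iota),\tag{4}$$
*with probability at least $1-\delta$. The right-hand side also bounds $\mathbb E[\mathrm{Regret}(T)]$.*

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. Let $S\ge64$, $A\ge2$, $H\ge4$, $\delta\le1/10$ and $T\ge640\,SAH\log(S/\delta)$. Consider any algorithm, with no limit on memory or computation.*

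*(a) If $H\ge2\lceil\log_AS\rceil$, then on some MDP, with probability greater than $\delta$,*
$$\mathrm{Regret}(T)\ge c_0\sqrt{SAH^3T\log(1/\delta)}.$$

*(b) Whatever estimates $V_t$ the algorithm maintains, on some MDP, with probability greater than $\delta$,*
$$\overline{\mathrm{Regret}}(T)\ge c_0\sqrt{SAH^3T\log(S/\delta)}.$$

The proofs are in Appendices D and J.

**Optimality up to a constant.** Assume the conditions of Theorem 2, and let $T$ be past the burn-in. For $\delta\le1/S$, the best regret bound that holds with probability $1-\delta$ is
$$\Theta\Big(\sqrt{SAH^3T\log(1/\delta)}\Big).$$
For optimistic regret, it is $\Theta(\sqrt{SAH^3T\log(S/\delta)})$ for every $\delta\le1/10$.

**Burn-in time.** With $B=2$ we have $\Lambda\lesssim SAH^3\iota^3\log(2H\iota)$. Each term of (4) then improves on the corresponding term of (1), and the first dominates once $T\ge\widetilde O(SAH^3)$.

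**Expected regret.** Taking $B=2$ and $\delta=1/2$ gives $\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{SAH^3T\log(2S)}+\widetilde O(SAH^3)$.

**Space and computational complexity.** With $B=2$, the space is $O(SA\log T)$. With $B=\lceil T^c\rceil$ for a fixed $c\in(0,1/4)$, the space is $O(SA)$ and each step takes constant time apart from maintaining $\max_aQ(s,a)$. The leading term is unchanged, and the burn-in becomes $\widetilde O\big((SAH^3)^{1/(1-4c)}\big)$.

## 5 Analysis Overview

### 5.1 Additional notation

For each pair $x$, draw in advance an infinite i.i.d. sequence from $P(\cdot|x)$, and let the $i$-th visit to $x$ use the $i$-th entry. Let $\widehat P_{x,k}$ be the empirical distribution of entries $2^k,\dots,2^{k+1}-1$. Whenever $k$ is given, we write $n=2^k$.

If $\sigma_x>0$, let $z_x$ be the least $z\ge0$ such that, for all $k\ge0$,
$$|(\widehat P_{x,k}-P_x)V^\star|\le\sigma_x\sqrt{\frac{2(z+h(n\sigma_x^2))}{n}}+\frac{H(z+h(n\sigma_x^2))}{n}.\tag{5}$$
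If $\sigma_x=0$, let $z_x=0$. Define
$$\beta_{x,k}(z)=\sigma_x\sqrt{\frac{\min\{\iota,\ z+h(n\sigma_x^2)\}}{n}},\qquad\bar z=\frac1{SA}\sum_xz_x,\qquad z^\star=\max_sz_{(s,\pi^\star(s))},$$
$$\kappa=2\sqrt{z^\star}\,e^{z^\star/2-\ell}\,\mathbf 1\{z^\star>2\ell\},\qquad\epsilon=\frac{3H^2\kappa}{\sqrt{v_0}}.$$
Let $\mathcal K$ be the set of $(x,k)$ such that epoch $k$ of $x$ is completed by step $T$. Put
$$G_t=(V_t-V^{\pi_t})_+,\qquad e_t=\big(V_t(s_t)-r(x_t)-\gamma P_{x_t}V_t\big)_+,\qquad\Delta_{x,k}=P_x(f_{x,k}-V^\star)_++\epsilon.$$
The proof relates three sums:
$$\mathcal U=\sum_{t\le T}G_t(s_t),\qquad\mathcal E=\sum_{t\le T}e_t,\qquad\Gamma=\sum_{(x,k)\in\mathcal K}2^k\Delta_{x,k}.$$

### 5.2 Proof overview for Theorem 1

Appendix C defines an event $\mathcal G$ of probability at least $1-\delta/(2T)$. **Lemmas 1–5 hold on $\mathcal G$.** The first describes the estimate of the reference.

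**Lemma 1.** *Let $(x,k)\in\mathcal K$ and $\omega=P_x|f_{x,k}-V^\star|$. Then*
$$2\beta_{x,k}(\ell)-\sqrt2\,\beta_{x,k}(z_x)-\theta\omega\ \le\ \mu_{x,k}+b_{x,k}-P_xf_{x,k}\ \le\ 14\beta_{x,k}(\ell+z_x)+4\theta\omega+\frac{360H\iota}{\theta n}.$$

Optimism needs the left inequality only at the $S$ optimal pairs. This is why $\ell$ does not involve $A$.

**Lemma 2.** *$V_t\ge V^\star-\epsilon$ for all $t\le T$.*

We will see that $\epsilon=0$ with high probability and that $\mathbb E\epsilon$ is small. The remaining lemmas bound the three sums in terms of one another.

**Lemma 3.** *$\Gamma\le4B\,\mathcal U+T\epsilon+17SAH\iota$.*

**Lemma 4.** *If $T\ge H\iota$, then $\mathcal E\le11\theta\Gamma+C_1\big(\sqrt{SAHT(\ell+\bar z)}+\Lambda/H\big)$ for a universal constant $C_1$.*

**Lemma 5.** *$\mathcal U\le2H\mathcal E+12SH^3\iota$.*

Lemma 4 involves the $z_x$ only through their average, so it needs no union bound over pairs. Our choice of $\theta$ makes the coefficient of $\mathcal U$ less than $1/2$ when the three lemmas are chained, and solving for $\mathcal U$ gives the theorem.

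## 6 Discussion

We have found the order of the high-confidence minimax regret in discounted MDPs and shown that a model-free algorithm attains it. Three questions remain open here.

- For ordinary regret at constant $\delta$, or in expectation, our bounds differ by $\sqrt{\log S}$. By Theorem 2(b), an analysis that keeps every $V_t(s_t)$ optimistic cannot remove this factor.
- We do not claim that the additive term $\widetilde O(SAH^3)$ is optimal.
- Our shortest burn-in uses a factor $\log T$ more memory than the algorithm of Ji and Li (2023).

## A Another Regret Metric

Liu and Su (2020) and Zamir, Zurek and Chen (2026) study $\mathrm{Regret}_\gamma(T)=\sum_t\big((1-\gamma)V^\star(s_t)-r(x_t)\big)$. Using Appendices C and D, we show that $H\cdot\mathrm{Regret}_\gamma(T)$ also obeys (4) with probability $1-\delta$.

This is trivial if $T<H\iota$, so assume otherwise. Work on the event of Appendix D on which $\mathcal G$ holds, $\epsilon=0$ and $\bar z\lesssim\ell$. Let $W_t=(V_t-V^\star)_+$. Optimism gives $(1-\gamma)V^\star(s_t)-r(x_t)\le e_t+\gamma(P_{x_t}V_t-V_t(s_t))$, so
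$$\mathrm{Regret}_\gamma(T)\le\mathcal E+\gamma\sum_t\big(P_{x_t}V^\star-V^\star(s_t)\big)+\gamma\sum_t\big(P_{x_t}W_t-W_t(s_t)\big).$$
For the first sum, apply (8) to $P_{x_t}V^\star-V^\star(s_{t+1})$ with $\lambda=\sqrt{\ell/(HT)}\le1/H$ and $y=\ell$. By (G7), the sum is $O(\sqrt{HT\ell})$.

For the second, apply (9) with $c=1/(2H)$ and use $\sum_tW_t(s_{t+1})\le\sum_tW_t(s_t)+2SH$. The sum is at most $\mathcal U/H+4SH+4H^2\iota$.

Theorem 1 and Lemmas 3 and 4 bound $\mathcal U$ and $H\mathcal E$ by a constant times the right side of (4). The total failure probability is at most $25\delta/32+e^{-\ell}+e^{-\iota}<\delta$.

## B Implementation of Algorithm 1

Each pair stores its count, the time of its last visit, and the starting times and statistics of its last two epochs. It also stores one sum and one count for its current cell at each level. Each state stores at most $L$ checkpoints and a heap of its Q-values.

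The snapshots are maintained lazily. On a visit at step $t'$, a state $s$ stores $t'$ and the values $V_{[t']_j}(s)$ for $j\le L$. Suppose that $V_{[t]_j}(s)$ is needed at a step $t\ge t'$, before this list is next refreshed. If $[t]_j>t'$, it equals the current value $V_t(s)$, because $V(s)$ changes only on visits to $s$. Otherwise $[t]_j=[t']_j$, and the value is in the list.

The policy is also maintained lazily. On arrival at $s$, we recompute the greedy action if some coin has equalled $1$ since the previous action at $s$ was played. This is correct because $Q(s,\cdot)$ has not changed since that coin was drawn.

## C Supporting Lemmas

### C.1 Concentration inequalities

Let $\bar X$ be the mean of $m$ i.i.d. variables with variance $\sigma^2$ and $|X-\mathbb EX|\le b$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$|\bar X-\mathbb EX|\le\sigma\sqrt{2y/m}+by/m.\tag{6}$$
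Suppose that $X\in[0,b]$ has mean $d$, and put $\alpha=by/m$. Then (6) gives $|\bar X-d|\le\sqrt{2\alpha d}+\alpha$, and hence
$$\sqrt d-2\sqrt\alpha\le\sqrt{\bar X}\le\sqrt d+\sqrt\alpha.\tag{7}$$
Both sides follow by squaring. On the left we may assume $d\ge4\alpha$, in which case $(4-\sqrt2)\sqrt{\alpha d}\ge5\alpha$.

Let $\mathcal F_t$ be the history up to and including $x_t$, and let $\mathbb E_t$ be the conditional expectation given $\mathcal F_t$. Suppose that $X_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E_tX_t=0$ and $\lambda|X_t|\le1$. Since $e^u\le1+u+u^2$ for $u\le1$, the process $\exp\sum(\lambda X_t-\lambda^2\mathbb E_tX_t^2)$ is a supermartingale. Thus, with probability at least $1-e^{-y}$,
$$\sum_{t\le T}X_t\le\lambda\sum_{t\le T}\mathbb E_tX_t^2+y/\lambda.\tag{8}$$
For $Y_t\in[0,H]$ and $c\in(0,1]$, take $X_t=\mathbb E_tY_t-Y_t$ and $\lambda=c/H$. With probability at least $1-e^{-\iota}$,
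$$(1-c)\sum_{t\le T}\mathbb E_tY_t\le\sum_{t\le T}Y_t+H\iota/c.\tag{9}$$

Finally, $\sum_ke^{-h(2^k\sigma_x^2)}\le4$, because the terms decay geometrically on both sides of $v_0$. A union bound in (6) therefore gives
$$\mathbb P(z_x>z)\le8e^{-z}\qquad(z\ge0).\tag{10}$$

### C.2 The event $\mathcal G$

For $t,m\le T$, let $\widehat P$ be the empirical distribution of the first $m$ entries in the sequence of $x=x_t$ that are unused before step $t$. Given $\mathcal F_t$, these entries are i.i.d., while $F_t$ and $D_{t,j}$ are fixed. Put $\alpha=H\iota/m$ and $\omega=P_x|F_t-V^\star|$. Let $\widehat\sigma$ be the standard deviation of $F_t$ under $\widehat P$. The event $\mathcal G$ requires the following for all $t,m\le T$:

- **(G1)** $|(\widehat P-P_x)V^\star|\le\sigma_x\sqrt{2\iota/m}+\alpha$.
- **(G2)** $|(\widehat P-P_x)(F_t-V^\star)|\le\sqrt{2\alpha\omega}+2\alpha$.
- **(G3)** $|\widehat\sigma-\sigma_x|\le3H\sqrt{\iota/m}+\sqrt{H\omega}$.
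- **(G4)** $-2\sqrt\alpha\le\sqrt{\widehat PD_{t,j}}-\sqrt{P_xD_{t,j}}\le\sqrt\alpha$ whenever $D_{t,j}$ is defined.

It also requires:

- **(G5)** $\sum_tP_{x_t}(F_t-V^\star)_+\le2\sum_t(F_t-V^\star)_+(s_{t+1})+4H\iota$.
- **(G6)** $(1-\frac1{4H})^2\sum_tP_{x_t}G_t\le\sum_t(1-\chi_t)G_t(s_{t+1})+4H^2\iota$.
- **(G7)** $\sum_t\sigma_{x_t}^2\le4HT+18H^2\iota$.
- **(G8)** No $\lceil4H\iota\rceil$ consecutive coins among $\chi_1,\dots,\chi_T$ are all zero.

**Lemma 6.** *$\mathbb P(\mathcal G)\ge1-\delta/(2T)$.*

*Proof.* Items (G1) and (G2) follow from (6), since $F_t-V^\star$ has variance at most $H\omega$. Item (G4) is (7).

For (G3), let $g=(F_t-P_xF_t)^2\in[0,H^2]^S$. By (7), $|\sqrt{\widehat Pg}-\sqrt{P_xg}|\le2H\sqrt{\iota/m}$. Since $\widehat\sigma^2=\widehat Pg-((\widehat P-P_x)F_t)^2$, Hoeffding's inequality gives $|\widehat\sigma-\sqrt{\widehat Pg}|\le H\sqrt{\iota/m}$. The triangle inequality for standard deviations gives $|\sqrt{P_xg}-\sigma_x|\le\sqrt{H\omega}$.

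Items (G5) and (G6) are (9) with $c=1/2$ and $c=1/(4H)$.

For (G7), let $g=H-V^\star$. Since $V^\star(s_t)\ge\gamma P_{x_t}V^\star$, we have $g(s_t)\le1+P_{x_t}g$, so $g(s_t)^2-(P_{x_t}g)^2\le2H$. With $X_t=P_{x_t}g^2-g(s_{t+1})^2$, this yields
$$\sigma_{x_t}^2\le X_t+g(s_{t+1})^2-g(s_t)^2+2H.$$
Squaring is $2H$-Lipschitz on $[0,H]$, so $\mathbb E_tX_t^2\le4H^2\sigma_{x_t}^2$. Now (8) with $\lambda=1/(8H^2)$ gives $\sum_tX_t\le\frac12\sum_t\sigma_{x_t}^2+8H^2\iota$. Summing the display and rearranging proves (G7).

Item (G8) fails with probability at most $Te^{-\iota}$. Since $L\le T$, the total failure probability is at most
$$\big((8+2L)T^2+3+T\big)e^{-\iota}\le14T^3e^{-\iota}\le\delta/(2T).\qquad\blacksquare$$

Apply (G4) at the first visit of a cell, with $\alpha=H\iota/m_{t,j}$. It gives $(\sqrt{P_{x_t}D_{t,j}}-3\sqrt\alpha)_+^2\le d_{t,j}\le P_{x_t}D_{t,j}$. So on $\mathcal G$,
$$0\le P_{x_t}D_{t,j}-d_{t,j}\le6\sqrt{H\iota\,P_{x_t}D_{t,j}/m_{t,j}}.\tag{11}$$

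## D Proof of Theorem 1

Work on $\mathcal G$. If $T<H\iota$, then $\mathcal U\le HT\le H^2\iota$. Otherwise, Lemmas 3–5 give
$$\mathcal U\le22H\theta\big(4B\,\mathcal U+T\epsilon+17SAH\iota\big)+2C_1\Big(\sqrt{SAH^3T(\ell+\bar z)}+\Lambda\Big)+12SH^3\iota.$$
The coefficient of $\mathcal U$ on the right is $88/200$. Also $T\epsilon=3\kappa\sqrt{SAH^3T}$. In either case, Lemma 2 gives
$$\mathrm{Regret}(T)\le\mathcal U+T\epsilon\lesssim\big(\sqrt{\ell+\bar z}+\kappa\big)\sqrt{SAH^3T}+\Lambda.\tag{12}$$

**High probability.** By (10), $\mathbb Ee^{z_x/2}\le9$, and convexity gives $\mathbb Ee^{\bar z/2}\le9$. Hence $\bar z\le2\log(36/\delta)\lesssim\ell$ except with probability $\delta/4$. Moreover,
$$\mathbb P(\kappa>0)\le8Se^{-2\ell}\le\delta/32.$$
So, except with probability $25\delta/32$, the event $\mathcal G$ holds, $\bar z\lesssim\ell$ and $\kappa=\epsilon=0$. Lemma 2 then gives $\overline{\mathrm{Regret}}(T)=\mathcal U$, and (12) proves (4).

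**Expectation.** We have $\mathbb E\bar z\le2\log9$. Splitting according to $z^\star\in(2\ell+i,2\ell+i+1]$ gives
$$\mathbb E\kappa\le\sum_{i\ge0}8Se^{-2\ell-i}\cdot2\sqrt{2\ell+i+1}\;e^{(i+1)/2}\lesssim S\sqrt\ell\,e^{-2\ell}\lesssim1.$$
The complement of $\mathcal G$ contributes at most $HT\cdot\delta/(2T)\le H$ to the expected regret. Taking expectations in (12) completes the proof. ∎

## E Proof of Lemma 1

Drop the indices $x,k$. Put $\alpha=H\iota/n$ and $\rho=\sqrt{\alpha\omega}+\alpha$. We use (G1)–(G3) at the first step of the epoch, with $m=n$.

**Step 1: the sample mean.** The smaller of the bounds (5) and (G1) gives $|(\widehat P-P_x)V^\star|\le\sqrt2\beta(z_x)+\alpha$. Adding (G2),
$$|\mu-P_xf|\le\sqrt2\beta(z_x)+3\rho.\tag{13}$$

**Step 2: the bonus.** Write $b=6\widehat\beta+72\alpha/\theta$. We claim that
$$\tfrac13\beta(\ell)-2\rho\le\widehat\beta\le2\beta(\ell)+9\rho.\tag{14}$$
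Let $\psi$ be the right side of (G3), so that $\psi\sqrt{\iota/n}\le3\rho$.

If $\sigma_x\le2\psi$, then $\widehat\sigma\le3\psi$. Hence $\beta(\ell)\le6\rho$ and $0\le\widehat\beta\le9\rho$, which gives (14).

If $\sigma_x>2\psi$, then $\widehat\sigma/\sigma_x\in[\frac12,\frac32]$, so $|h(n\widehat\sigma^2)-h(n\sigma_x^2)|\le\log4\le\ell/2$. The minima in the definitions of $\widehat\beta$ and $\beta(\ell)$ then have ratio in $[\frac12,\frac32]$. Thus $\widehat\beta/\beta(\ell)\in[2^{-3/2},(3/2)^{3/2}]\subset[\frac13,2]$, which again gives (14).

**Step 3: combining the bounds.** By (13) and (14),
$$2\beta(\ell)-\sqrt2\beta(z_x)-15\rho\le\mu+6\widehat\beta-P_xf\le14\beta(\ell+z_x)+57\rho.$$
The AM–GM inequality gives $15\rho\le\theta\omega+72\alpha/\theta$. Adding $72\alpha/\theta$ throughout proves the lemma. ∎

## F Proof of Lemma 2

Put $\xi=\kappa/\sqrt{v_0}$, so that $\epsilon=3H^2\xi$.

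**Step 1: the shortfall is proportional to the variance.** We claim that for $x=(s,\pi^\star(s))$ and every $k$,
$$\sqrt2\beta_{x,k}(z_x)-2\beta_{x,k}(\ell)\le\xi\sigma_x^2.\tag{15}$$
Let $v=n\sigma_x^2$. If $z_x\le2\ell+h(v)$, the left side is at most zero. Otherwise $z_x>2\ell$, $z_x+h(v)\le2z_x$ and $v\ge v_0e^{2\ell-z_x}$. In that case,
$$\sqrt2\beta_{x,k}(z_x)\le2\sigma_x^2\sqrt{z_x/v}\le2\sqrt{z_x}\,e^{z_x/2-\ell}\,\sigma_x^2/\sqrt{v_0}\le\xi\sigma_x^2.$$

**Step 2: total variance.** Let $P^\star$, $r^\star$ and $\sigma_\star^2$ be the kernel, rewards and variances under $\pi^\star$. Let $w=(I-\gamma P^\star)^{-1}\gamma\sigma_\star^2$. Since $\gamma P^\star V^\star=V^\star-r^\star$,
$$\gamma\sigma_\star^2\le\gamma P^\star(V^\star)^2-(V^\star-r^\star)^2\le2H-(I-\gamma P^\star)(V^\star)^2.$$
The matrix $(I-\gamma P^\star)^{-1}$ is nonnegative with row sums $H$, so $0\le w\le2H^2$. Define $\underline V=V^\star-\xi(w+H^2)$. Then $V^\star-\epsilon\le\underline V\le V^\star$.

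**Step 3: induction.** We show that $Q_t(s,\pi^\star(s))\ge\underline V(s)$ for all $s$ and $t$, which implies the lemma. It holds at $t=1$.

Assume it at step $t$, and suppose that $x=(s,\pi^\star(s))$ is updated with reference $f$. Then $f\ge V_t\ge\underline V$, so $P_x|f-V^\star|\le P_x(f-\underline V)+\epsilon$. By (2) and (11), $\sum_jd_{t,j}\le P_x(f-\underline V)$. Lemma 1 and (15) now give
$$y_t\ge P_xf-\xi\sigma_x^2-\theta\big(P_x(f-\underline V)+\epsilon\big)-(1-\theta)P_x(f-\underline V)=P_x\underline V-\xi\sigma_x^2-\theta\epsilon.$$
Using $w(s)=\gamma\sigma_x^2+\gamma P_xw$ and $3H\theta\le1$, we obtain
$$r(x)+\gamma y_t\ge V^\star(s)-\xi w(s)-\gamma\xi H^2-\theta\epsilon=\underline V(s)+\xi H-\theta\epsilon\ge\underline V(s).$$
The update therefore preserves the claim. ∎

## G Proof of Lemma 3

Let $Z_t=(F_t-V^\star)_+$, which is nonincreasing in $t$ and lies in $[0,H]^S$. For $k\ge1$, the $2^{k-1}$ visits of epoch $k-1$ precede the start of epoch $k$. Therefore
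$$2^kP_x(f_{x,k}-V^\star)_+\le2\sum_{t\in\text{epoch }k-1\text{ of }x}P_xZ_t.$$
For $k=0$ the left side is at most $H$. Also $\sum_{\mathcal K}2^k\le T$. By (G5),
$$\Gamma\le T\epsilon+SAH+4\sum_tZ_t(s_{t+1})+8H\iota.$$
Each entry of $Z_t$ decreases by at most $H$ in total, so $\sum_tZ_t(s_{t+1})\le\sum_tZ_t(s_t)+2SH$.

Suppose that step $t$ is the $i$-th visit to a state $s$, with $B^j\le i<B^{j+1}$. Then $F_t(s)$ is the value of $V(s)$ at visit $B^j$. This is at most its value at visit $\lceil i/B\rceil$, because $\lceil i/B\rceil\le B^j$. The map $i\mapsto\lceil i/B\rceil$ takes each value at most $B$ times, so
$$\sum_tZ_t(s_t)\le B\sum_t(V_t-V^\star)_+(s_t)\le B\,\mathcal U.$$
Combining these bounds proves the lemma. ∎

## H Proof of Lemma 4

Since $V_t(s_t)\ge Q_{t+1}(x_t)$,
$$\mathcal E\le\sum_t\big(V_t(s_t)-Q_{t+1}(x_t)\big)+\sum_t\big(Q_{t+1}(x_t)-r(x_t)-\gamma P_{x_t}V_t\big)_+.\tag{16}$$

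**Step 1: the cost of an outdated policy.** Let $t^-\le t$ be the last step whose policy was freshly set to be greedy. Then $V_t(s_t)\le V_{t^-}(s_t)=Q_{t^-}(x_t)$, so
$$V_t(s_t)-Q_{t+1}(x_t)\le\sum_{u=t^-}^t\|Q_u-Q_{u+1}\|_1.$$
By (G8), each $u$ appears for at most $\lceil4H\iota\rceil$ values of $t$. Monotonicity gives $\sum_u\|Q_u-Q_{u+1}\|_1\le SAH$. The first sum in (16) is therefore at most $5SAH^2\iota$.

**Step 2: the error within an epoch.** First visits contribute at most $SAH$ to the second sum. Every other step $t$ lies in epoch $k+1$ of $x$ for some $(x,k)\in\mathcal K$, and contributes at most $(y_t-P_xV_t)_+$.

Fix this $(x,k)$ and drop it from the notation. By Lemma 2, both $P_x|f-V^\star|$ and $P_x(f-V_u)$ are at most $\Delta$, for all $u\le T$. By (2), (3), Lemma 1 and (11),
$$\begin{aligned}y_t-P_xV_t&=(\mu+b-P_xf)+\theta P_x(f-V_t)+(1-\theta)\sum_j(P_xD_{t,j}-d_{t,j})\\&\le14\beta(\ell+z_x)+5\theta\Delta+\frac{360H\iota}{\theta n}+6\sum_j\sqrt{\frac{H\iota\,P_xD_{t,j}}{m_{t,j}}}.\end{aligned}\tag{17}$$

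Fix a level $j$, and write $D_C$ for the vector attached to a cell $C$. Let $g_u=\min\{f,V_{\min(u,T)}\}$. A cell with $[t]_{j+1}=\tau$ has $D_C\le g_\tau-g_{\tau+B^{j+1}}$, and at most $B$ cells share the same $\tau$. Telescoping gives
$$\sum_CP_xD_C\le B\,P_x(f-V_T)\le B\Delta.$$
The epoch has at most $2n$ visits. By $\sum_{m\le|C|}m^{-1/2}\le2\sqrt{|C|}$ and Cauchy–Schwarz, the last term of (17) sums over the epoch to at most
$$12L\sqrt{2BH\iota\,n\Delta}\le\theta n\Delta+72BL^2H\iota/\theta.$$
Put $M=792BL^2H\iota/\theta$. Summing (17) over all epochs and adding Step 1,
$$\mathcal E\le6SAH^2\iota+11\theta\Gamma+M|\mathcal K|+28\sum_{(x,k)\in\mathcal K}2^k\beta_{x,k}(\ell+z_x).\tag{18}$$

**Step 3: the number of epochs.** Let $N_x$ be the total number of visits to $x$. Every $(x,k)\in\mathcal K$ has $2^k\le N_x$, so $\sum_{k:(x,k)\in\mathcal K}2^{k/2}\le4\sqrt{N_x}$. At most $2\log_2M+1$ values of $k$ have $2^{k/2}<M$. Since $L\le\iota$,
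$$M|\mathcal K|\le SAM(2\log_2M+1)+4\sum_x\sqrt{N_x}\lesssim\Lambda/H+\sqrt{SAT}.$$

**Step 4: the leading term.** Pairs with $\sigma_x=0$ contribute nothing. For the others, put $u_k=2^k\sigma_x^2/v_0$ and $U_x=N_x\sigma_x^2/v_0$. By (G7) and $T\ge H\iota$, we have $\sum_xU_x\le22SA$.

For all $u>0$, $\sqrt{u|\log u|}\le u^{1/4}+u$. Indeed, $\sqrt u\log(1/u)\le1$ when $u\le1$, and $\log u\le u$ when $u\ge1$. Hence
$$2^k\beta_{x,k}(\ell+z_x)\le\sqrt{v_0}\Big(\sqrt{u_k(\ell+z_x)}+u_k^{1/4}+u_k\Big).$$
The $u_k$ double with $k$ and are at most $U_x$. Summing the three geometric series and applying Cauchy–Schwarz,
$$\sum_{\mathcal K}2^k\beta_{x,k}(\ell+z_x)\lesssim\sqrt{v_0}\sum_x\Big(\sqrt{U_x(\ell+z_x)}+1+U_x\Big)\lesssim SA\sqrt{v_0(\ell+\bar z)}=\sqrt{SAHT(\ell+\bar z)}.$$
Substituting Steps 3 and 4 into (18) proves the lemma. ∎

## I Proof of Lemma 5

The Bellman equation of the deterministic policy $\pi_t$ gives $G_t(s_t)\le e_t+\gamma P_{x_t}G_t$. If $\chi_t=0$, then $\pi_{t+1}=\pi_t$. Therefore
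$$(1-\chi_t)G_t(s_{t+1})\le G_{t+1}(s_{t+1})+(V_t-V_{t+1})(s_{t+1}).$$
Sum this over $t<T$ and bound the term $t=T$ by $H$. This gives $\sum_t(1-\chi_t)G_t(s_{t+1})\le\mathcal U+2SH$. Next,
$$\frac{\gamma}{(1-\frac1{4H})^2}\le\frac{1-\frac1H}{1-\frac1{2H}}\le1-\frac1{2H}.$$
By (G6),
$$\mathcal U\le\mathcal E+\Big(1-\frac1{2H}\Big)\big(\mathcal U+2SH+4H^2\iota\big).$$
Rearranging gives $\mathcal U\le2H\mathcal E+4SH^2+8H^3\iota$, which implies the lemma. ∎

## J Proof of Theorem 2

### J.1 Common construction

Let $p=1/H$ and $0<\zeta\le p$. Both families of MDPs have $m$ *leaf* states and a goal state $g$, where the trajectory starts. The reward is $1$ at $g$ and $0$ elsewhere. Every action leaves $g$ with probability $p$.

Some leaf-action pairs are *marked*. A leaf-action pair moves to $g$ with probability $p+\zeta$ if it is marked, and with probability $p$ if it is not. Otherwise the state stays at the leaf.

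If a state is left with probability $y$ per step, the expected discount at the exit time is $\phi(y)=\gamma y/(p+\gamma y)$. So if $\pi$ leaves a leaf $i$ with probability $y$, then $V^\pi(i)=\phi(y)V^\pi(g)$. For $y\in[p,2p]$ and $\gamma\ge3/4$,
$$\phi(y)\ge\tfrac13,\qquad\tfrac H9\le\phi'(y)=\frac{\gamma p}{(p+\gamma y)^2}\le\tfrac H4,\qquad V^\star(g)\ge\frac1{1-\gamma(1-p)}\ge\tfrac H2.\tag{19}$$
Put $\eta=\zeta H^2/18$.

Let $\mathbb P$ and $\mathbb P'$ be the laws of a run on two MDPs that differ only in that the second also marks $x$. Let $N_x$ count the visits to $x$. The Bernoulli divergence satisfies $\mathrm{kl}(p,p+\zeta)\le\zeta^2/((p+\zeta)(1-p-\zeta))\le2H\zeta^2$. By data processing and the chain rule, every event $\mathcal Z$ satisfies
$$\mathbb P(\mathcal Z)\log\frac1{\mathbb P'(\mathcal Z)}-\log2\le\mathrm{KL}(\mathbb P\|\mathbb P')\le2H\zeta^2\,\mathbb EN_x.\tag{20}$$
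Both choices of $\zeta$ below are at most $p$, by the assumption on $T$.

### J.2 Proof of part (a)

Let $m=\lfloor S/4\rfloor$ and $d=\lceil\log_Am\rceil$. Place the leaves at depth $d$ of a tree with $\lceil m/A^i\rceil$ nodes at height $i$ and at most $A$ children per node. At an inner node, each action leads deterministically to a child, and each child is reached by some action. Leaving $g$ leads to the root $o$. This uses at most $S$ states, and the others are made unreachable. Note that $\gamma^d\ge1-d/H\ge1/2$.

For a policy $\pi$ and a leaf-action pair $x=(i,a)$, let $\nu_\pi(x)$ be $\pi(a|i)$ times the probability that $\pi$ descends from $o$ to $i$. Then $\sum_x\nu_\pi(x)=1$.

Suppose that $x$ is the only marked pair. Then $V^\star(o)=\gamma^d\phi(p+\zeta)V^\star(g)$. The exit probability of $\pi$, averaged over the leaf it reaches, is $p+\zeta\nu_\pi(x)$. By (19) and $V^\pi(g)\le V^\star(g)$,
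$$V^\star(o)-V^\pi(o)\ge\tfrac\eta2\big(1-\nu_\pi(x)\big).$$
From any reachable state $s$, the expected discount when $\pi$ first reaches $o$ is at least $\gamma^d\phi(p)^2\ge1/18$. Compare $\pi$ with the policy that follows $\pi$ until then and acts optimally afterwards. This gives
$$V^\star(s)-V^\pi(s)\ge\tfrac\eta{36}\big(1-\nu_\pi(x)\big).\tag{21}$$

Take $\zeta^2=mA\log(1/\delta)/(24HT)$, and let $\mathbb P$ be the law with no marks. Put $W_x=\sum_t\nu_{\pi_t}(x)$. Since $\sum_x(N_x+W_x)\le2T$, some $x$ has $\mathbb E(N_x+W_x)\le2T/(mA)$. For this $x$, Markov's inequality shows that $\mathcal Z=\{W_x\le T/2\}$ has $\mathbb P(\mathcal Z)\ge1/2$.

Let $\mathbb P'$ be the law with $x$ marked. The right side of (20) is at most $\frac16\log(1/\delta)$, so $\mathbb P'(\mathcal Z)\ge\delta^{1/3}/4>\delta$. On $\mathcal Z$, (21) gives
$$\mathrm{Regret}(T)\ge\eta T/72\gtrsim\sqrt{SAH^3T\log(1/\delta)}.\qquad\blacksquare$$

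### J.3 Proof of part (b)

Let $m=S-1$, and let the exit from $g$ lead to a uniformly random leaf. At most $k=\lfloor m/9\rfloor$ pairs will be marked, and we call a leaf marked if one of its pairs is. Take $\zeta^2=mA\log(k/\delta)/(24HT)$. We have $k/\delta\ge64$ and $k\ge S/18$, so $\log(k/\delta)\ge\frac12\log(S/\delta)$.

Suppose, for a contradiction, that on each of these MDPs
$$\overline{\mathrm{Regret}}(T)\le\eta T/5120\tag{22}$$
with probability at least $1-\delta$.

**Step 1: values.** Let $\bar\phi$ be the average over leaves of $\phi$ at the best exit probability. The Bellman equation gives $V^\star(g)=H/(1+\gamma(1-\bar\phi))$. This is increasing and $H$-Lipschitz in $\bar\phi$. By (19), the marks raise $V^\star(g)$ by at most $(k/m)\zeta H^2/4\le\eta/2$.

Let $u$ be the value of a leaf when nothing is marked. It follows that marked leaves have $V^\star\ge u+\eta$, and unmarked leaves have $V^\star\le u+\eta/2$.

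**Step 2: every leaf is visited often.** A *cycle* is a stay at $g$ followed by a stay at a leaf. Its expected length is at most $2H$. By Markov's inequality, the first $n_0=\lfloor T/(20H)\rfloor\ge T/(40H)$ cycles end by step $T$ with probability at least $0.9$.

Generate the exit from the leaf in each cycle by comparing fresh uniform variables with the exit probability, which is at most $2p$. Call the cycle *long* if the first of these variables below $2p$ has index at least $H/4$. A long cycle spends at least $H/4$ steps at its leaf. Cycles are long with probability at least $1/2$, independently of each other and of their leaves.

By Chernoff's bound, every leaf receives at least $n_0/(4m)$ long cycles among the first $n_0$, except with probability $me^{-n_0/(16m)}\le0.1$. So with probability at least $0.8$, every leaf is visited at least $T/(640m)$ times.

**Step 3: many leaves are declared unmarked.** Let $\mathcal C$ be the set of leaves $i$ such that $V_t(i)<u+\eta$ at some visit to $i$. This set is determined by the run.

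With probability at least $0.7$, both (22) and the conclusion of Step 2 hold. In that case optimism holds along the trajectory, so $\mathcal C$ contains no marked leaf. Each unmarked leaf outside $\mathcal C$ adds at least $\eta T/(1280m)$ to the optimistic regret. There are therefore at most $m/4$ such leaves, and $|\mathcal C|\ge m-m/9-m/4\ge m/2$.

**Step 4: change of measure.** Draw $k$ leaf-action pairs $\mathsf x_1,\dots,\mathsf x_k$ independently and uniformly. Let $\mathbb P$ be the joint law of these pairs and the run when the first $k-1$ are marked. Let $\mathbb P'$ be the joint law when all $k$ are marked. Let $\mathcal Z_j$ be the event that $j$ is the only index for which the leaf of $\mathsf x_j$ lies in $\mathcal C$.

Under $\mathbb P$, the pair $\mathsf x_k$ is independent of the other pairs and of the run. Step 3 gives $\mathbb P(\mathcal Z_k)\ge0.35$, and $\mathbb EN_{\mathsf x_k}\le T/(mA)$.

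Under $\mathbb P'$, the events $\mathcal Z_j$ are disjoint and equally likely, and each implies that optimism fails. Hence $\mathbb P'(\mathcal Z_k)\le\delta/k$.

Conditioning on the pairs in the chain rule shows that (20) holds for these joint laws. It gives
$$\tfrac13\log(k/\delta)-\log2\le\frac{2H\zeta^2T}{mA}=\tfrac1{12}\log(k/\delta).$$
This forces $k/\delta\le16$, a contradiction. So on some MDP, (22) fails with probability greater than $\delta$. Since $\eta T\gtrsim\sqrt{SAH^3T\log(S/\delta)}$, the claim follows. ∎
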